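# Exact spectral bounds and an optimal absolute-value preconditioner for complex-shifted Laplacian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li and Hon preconditioned the real form of a variable-coefficient complex-shifted Laplacian system by the absolute value of a constant-coefficient matrix, and bounded the preconditioned eigenvalues under a restriction on the shift. We determine the best possible mesh-independent bounds for their preconditioner, for every shift outside the negative real half-line on which the system can be singular. We then replace their averaged coefficient by an explicit complex number. The new preconditioner has the same cost. Its worst-case spectral inclusion has the smallest possible endpoint ratio among symmetric positive definite preconditioners that use only the bounds of the coefficient. For large shifts at a small angle $\varphi$ to the negative real axis, it lowers the condition number from order $\varphi^{-2}$ to order $\varphi^{-1}$. For finite differences on a cube and any continuous nonconstant coefficient, both inclusions and the resulting MINRES convergence factors are attained in the limit of large, well-resolved shifts of fixed argument in $(-\pi,\pi)$. Finally, for a fixed nonresonant shift, including a negative real one, we bound the asymptotic convergence factor of the original method in terms of the coefficient contrast alone.

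## 1 Introduction

The subject of this paper is the linear system

$$(K+\lambda I)\mathbf z=\mathbf f,\qquad \lambda=\alpha+\beta\mathbf i,\quad \alpha,\beta\in\mathbb R, \tag{1}$$

where $K\in\mathbb R^{M\times M}$ discretizes $-\nabla\cdot(a(\mathbf x)\nabla)$ and $0<\check a\le a(\mathbf x)\le\hat a$. Let $L$ be the corresponding discretization of $-\nabla^2$. Our spectral bounds use only that $K$ and $L$ are real symmetric and satisfy

$$\check aL\preceq K\preceq\hat aL,\qquad L\succeq c_0I, \tag{2}$$

with $c_0>0$ independent of $M$. We assume $\check a<\hat a$ and write

$$\kappa=\hat a/\check a,\qquad \gamma=\sqrt{\check a\hat a},\qquad m=(\check a+\hat a)/2 .$$

Systems of this form occur in shifted-Laplacian preconditioning of the Helmholtz equation [3], in time discretization by contour integrals [10], and inside block $\alpha$-circulant preconditioners [15]. All three applications produce shifts with negative real part.

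McLean and Thomée [10] analyzed Richardson and conjugate gradient iterations for (1). They obtained mesh-independent rates with preconditioners based on a real shift of $K$. Tabeart et al. [15] applied MINRES with a block diagonal preconditioner when $K+\alpha I$ is positive definite. Methods for complex symmetric systems with indefinite real part are studied in [1, 9]. For (1), the eigenvalue bound in [9] involves $\|K+\alpha I\|_2$, which grows under mesh refinement.

The work closest to ours is that of Lin, Li and Hon [8], who apply absolute-value preconditioning (see Vecharynski and Knyazev [16]) to the real symmetric form

$$\underbrace{\begin{bmatrix}\beta I&K+\alpha I\\K+\alpha I&-\beta I\end{bmatrix}}_{=:\mathcal A}\begin{bmatrix}\operatorname{Re}\mathbf z\\ \operatorname{Im}\mathbf z\end{bmatrix}=\begin{bmatrix}\operatorname{Im}\mathbf f\\ \operatorname{Re}\mathbf f\end{bmatrix}. \tag{3}$$

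For a normal matrix $T$, put $|T|=\sqrt{T^*T}$. For $g\in\mathbb C$, define the real matrix

$$\mathcal P_g=\begin{bmatrix}|gL+\lambda I|&\\&|gL+\lambda I|\end{bmatrix}. \tag{4}$$

The preconditioner of [8] is $\mathcal P:=\mathcal P_\gamma$. On a uniform rectangular grid it is inverted by fast sine transforms.

Write $\pm[b_1,b_2]=[-b_2,-b_1]\cup[b_1,b_2]$. For $\alpha\ge0$, Theorem 3 of [8] places the spectrum $\sigma(\mathcal P^{-1}\mathcal A)$ in $\pm[1/\sqrt{2\kappa},\sqrt{2\kappa}]$. For $\alpha<0$, it gives an inclusion under the hypothesis

$$\check ac_0+|\beta|-|\alpha|>0, \tag{5}$$

which excludes a right-angled wedge of shifts. We know of no later improvement of these bounds.

Call $\lambda$ *admissible* if $\lambda\notin(-\infty,-\check ac_0]$. No bound based only on (2) can cover any other shift, since $K=\check aL$ with $L=(|\lambda|/\check a)I$ then makes (1) singular. For admissible $\lambda$ and $\check a\le b<c$, set

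$$\Phi(b,c)=\sup_{t\ge c_0}\frac{|ct+\lambda|}{|bt+\lambda|}. \tag{6}$$

This number is finite, and Lemma 2 evaluates it. Our contributions are as follows.

1. **Exact bounds for $\mathcal P$** (Theorem 1). For every admissible shift,
$$\sigma(\mathcal P^{-1}\mathcal A)\subset\pm[1/\Phi(\check a,\gamma),\ \Phi(\gamma,\hat a)],$$
and neither endpoint can be improved under (2). Thus (5) is unnecessary. For $\alpha\ge0$, the bound on the condition number drops from $2\kappa$ to $\kappa$.

2. **An optimal preconditioner** (Theorem 2 and Proposition 1). For every admissible shift, an explicit complex $g_\star$ gives an inclusion with endpoint ratio $\Phi(\check a,\hat a)$. No symmetric positive definite (SPD) preconditioner chosen from $L,\lambda,\check a,\hat a,c_0$ guarantees an inclusion with a smaller ratio under (2).

3. **Sharpness for each coefficient** (Theorem 4). Consider finite differences on a cube, a continuous $a$ with range $[\check a,\hat a]$, and shifts of fixed argument in $(-\pi,\pi)$ with $1\ll|\lambda|\ll h^{-2}$, where $h$ is the mesh size. In the limit the spectra fill our intervals. Moreover, no SPD preconditioner $\operatorname{diag}(P,P)$ with $P$ diagonalized by the sine transform has a smaller limiting condition number than $\mathcal P_{g_\star}$.

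4. **A shift-independent asymptotic rate** (Theorem 5). For the same discretization and a fixed nonresonant shift, admissible or not, MINRES with $\mathcal P$ converges with any factor above $(\kappa-1)/(\kappa+1)$ per two steps, up to a mesh-independent constant.

The main difficulty is that $K$ and $L$ need not commute. We handle it by enclosing $[\check a,\hat a]$ in two discs with complex centers, one for each end of the spectrum, and by showing that the discs can be chosen without any loss.

Several ingredients have precedents. Complex reference media and enclosing discs are used in convergent Born series [13, 17]. The logarithm of (6) is an Apollonian weak distance [14], and this geometry guided our choice of discs. The weighted harmonic mean (12) that describes $g_\star$ also gives the optimal Richardson parameter for a complex segment [12]; see also [10, Lemma 2.1]. Without a shift, the relation between the spectrum of $L^{-1}K$ and the range of $a$ is known from [4, 11].

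Section 2 contains the analysis and the implementation. Section 3 evaluates the bounds in two examples, and Section 4 concludes.

## 2 Theoretical results

For an SPD matrix $Q$, let $\|\mathbf v\|_Q=\sqrt{\mathbf v^*Q\mathbf v}$. For an SPD preconditioner $\mathcal M$, let $\operatorname{cond}(\mathcal M^{-1}\mathcal A)$ be the ratio of the largest to the smallest eigenvalue modulus. We denote by $\mathbf r_k$ the residual of (3) after $k$ preconditioned MINRES steps in exact arithmetic. We write $\|\mathbf r_k\|$ for $\|\mathbf r_k\|_{\mathcal M^{-1}}$, the norm that MINRES minimizes.

The following standard facts turn spectral information into convergence estimates.

**Lemma 1** (see [6, 7] for (i) and [2, 5] for (ii)). *For a compact set $E\subset\mathbb R$, let $e_k(E)=\min_p\max_{x\in E}|p(x)|$, where $p$ ranges over real polynomials of degree at most $k$ with $p(0)=1$.*

*(i) If $\mathcal A$ is symmetric and nonsingular and $\mathcal M$ is SPD, then $\max_{\mathbf r_0\ne0}\|\mathbf r_k\|/\|\mathbf r_0\|=e_k(\sigma(\mathcal M^{-1}\mathcal A))$.*

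*(ii) If $0<b_1<b_2$ and $\theta=(b_2-b_1)/(b_2+b_1)$, then*

$$e_k(\pm[b_1,b_2])=\frac{2\theta^{\lfloor k/2\rfloor}}{1+\theta^{2\lfloor k/2\rfloor}}\le2\theta^{\lfloor k/2\rfloor}.$$

### 2.1 Spectral analysis of $\mathcal P^{-1}\mathcal A$

Introduce the segment and the ray

$$S=\{-\lambda s:0\le s\le1/c_0\},\qquad \Gamma=\{-\lambda s:s\ge0\}.$$

A shift is admissible exactly when $S\cap[\check a,\infty)=\emptyset$. The substitution $\zeta=-\lambda/t$ gives

$$\Phi(b,c)=\max_{\zeta\in S}\frac{|c-\zeta|}{|b-\zeta|}\ge\frac cb .$$

Let $d=1$ if $\alpha\ge0$, and $d=|\beta|/|\lambda|$ if $\alpha<0$. For $d>0$ and $x>1$, define

$$\Psi(x)=\frac{x-1}{2d}+\sqrt{x+\frac{(x-1)^2}{4d^2}} .$$

This is the positive solution of $\Psi-x/\Psi=(x-1)/d$. It satisfies $\Psi(x)\ge x$, with equality for $d=1$, and hence

$$\frac{x-1}{d}<\Psi(x)\le1+\frac{x-1}{d}. \tag{7}$$

**Lemma 2.** *Let $\lambda$ be admissible and $\check a\le b<c$.*

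*(i) If $\alpha\ge0$, then $\Phi(b,c)=c/b$, and the maximum over $S$ is attained at $\zeta=0$.*

*(ii) If $\alpha<0$, the supremum in (6) is attained at $t=\max\{c_0,t_{b,c}\}$, where*

$$t_{b,c}=\frac{|\lambda|}{2|\alpha|bc}\Big((b+c)|\lambda|+\sqrt{(c-b)^2\alpha^2+(b+c)^2\beta^2}\Big).$$

*(iii) If $d>0$, then $\max_{\zeta\in\Gamma}|c-\zeta|/|b-\zeta|=\Psi(c/b)$. Hence $\Phi(b,c)\le\Psi(c/b)$, with equality if $\alpha\ge0$, or if $\alpha<0$ and $t_{b,c}\ge c_0$.*

*Proof.* The case $\lambda=0$ is trivial. Otherwise put $\chi=-\alpha/|\lambda|$. At the point $\zeta\in\Gamma$ of modulus $s$, the squared quotient is

$$f(s)=\frac{c^2-2c\chi s+s^2}{b^2-2b\chi s+s^2},$$

and $f'(s)$ has the sign of $\chi s^2-(b+c)s+\chi bc$. If $\chi\le0$, then $f$ decreases. This proves (i), and (iii) for $\alpha\ge0$.

If $0<\chi<1$, the quadratic has two positive roots, and the smaller one is $|\lambda|/t_{b,c}$. The function $f$ increases up to the smaller root, decreases up to the larger one, and then increases to the limit $1<f(0)$. This gives (ii). If $\chi=1$, admissibility gives $t_{b,c}=|\lambda|/b<c_0$, and $f$ increases on $[0,|\lambda|/c_0]$. So (ii) holds again.

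Finally, let $0<\chi<1$, $x=c/b$ and $\Psi=\Psi(x)$. Then

$$\Psi^2|b-\zeta|^2-|c-\zeta|^2=(\Psi^2-1)s^2-2\chi b(\Psi^2-x)s+b^2(\Psi^2-x^2).$$

The discriminant is $4b^2[(x-1)^2\Psi^2-d^2(\Psi^2-x)^2]=0$. Thus the right side is nonnegative and vanishes at a positive $s$, which proves (iii). ∎

Next we remove $L$ from the leading term. Set

$$H=L^{-1/2}KL^{-1/2},\qquad N=-\lambda L^{-1}.$$

By (2), $H$ is symmetric with $\sigma(H)\subset[\check a,\hat a]$, and $N$ is normal with $\sigma(N)\subset S$.

Let $P$ be an SPD matrix commuting with $L$, and put $Q=L^{-1}P$. Choose a real orthonormal basis $\{\phi_j\}$ of common eigenvectors of $L$ and $P$, and write $N\phi_j=\zeta_j\phi_j$ and $Q\phi_j=q_j\phi_j$. For $P=|gL+\lambda I|$ we have $q_j=|g-\zeta_j|$.

**Lemma 3.** *With $\mathcal M=\operatorname{diag}(P,P)$, the eigenvalues of $\mathcal M^{-1}\mathcal A$ are plus and minus the singular values of*

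$$B:=P^{-1/2}(K+\lambda I)P^{-1/2}=Q^{-1/2}(H-N)Q^{-1/2}.$$

*Proof.* The matrix $\mathcal M^{-1}\mathcal A$ is similar to the symmetric matrix

$$\mathcal M^{-1/2}\mathcal A\mathcal M^{-1/2}=\begin{bmatrix}\operatorname{Im}B&\operatorname{Re}B\\ \operatorname{Re}B&-\operatorname{Im}B\end{bmatrix}.$$

Exchanging its block rows gives the real representation of $B$. Its singular values are therefore those of $B$, each taken twice. It also anticommutes with $\begin{bmatrix}0&-I\\I&0\end{bmatrix}$, so its eigenvalues occur in pairs of opposite sign. ∎

The next lemma is where we deal with the failure of $H$ and $N$ to commute.

**Lemma 4.** *Suppose the closed disc with center $w\in\mathbb C$ and radius $R$ contains $[\check a,\hat a]$, and let $\mu>0$.*

*(i) If $|w-\zeta_j|+R\le\mu q_j$ for all $j$, then $\sigma_{\max}(B)\le\mu$.*

*(ii) If $|w-\zeta_j|-R\ge\mu q_j$ for all $j$, then $\sigma_{\min}(B)\ge\mu$.*

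*Proof.* We have $H-N=(H-wI)+(wI-N)$ and $\|H-wI\|_2\le R$. Use coordinates in the basis $\{\phi_j\}$. In case (i), the Cauchy–Schwarz inequality gives

$$\begin{aligned}|\mathbf u^*(H-N)\mathbf v|&\le R\|\mathbf u\|_2\|\mathbf v\|_2+\sum_j|w-\zeta_j||u_j||v_j|\\&\le\Big(\sum_j(R+|w-\zeta_j|)|u_j|^2\Big)^{1/2}\Big(\sum_j(R+|w-\zeta_j|)|v_j|^2\Big)^{1/2}\\&\le\mu\|\mathbf u\|_Q\|\mathbf v\|_Q\end{aligned}$$

for all $\mathbf u,\mathbf v$, which is the claim.

In case (ii), given $\mathbf v$, take $u_j=v_j(w-\zeta_j)/|w-\zeta_j|$. Then $|u_j|=|v_j|$, and

$$|\mathbf u^*(H-N)\mathbf v|\ge\sum_j(|w-\zeta_j|-R)|v_j|^2\ge\mu\|\mathbf u\|_Q\|\mathbf v\|_Q .$$

Hence $\|(H-N)\mathbf v\|_{Q^{-1}}\ge\mu\|\mathbf v\|_Q$ for all $\mathbf v$. ∎

We now construct discs for which these estimates lose nothing. For complex numbers, write $\langle z_1,z_2\rangle=\operatorname{Re}(\bar z_1z_2)$.

**Lemma 5.** *Let $b,g,\zeta_0\in\mathbb C$ with $b\ne\zeta_0$ and $g\ne\zeta_0$. Put*

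$$\mu=\frac{|b-\zeta_0|}{|g-\zeta_0|},\qquad w=\zeta_0+\mu^{-2}(b-\zeta_0),\qquad R=|b-w|.$$

*(i) If $\mu\ge1$ and $\langle w-g,\zeta-\zeta_0\rangle\ge0$, then $|w-\zeta|\le|g-\zeta|$ and $|w-\zeta|+R\le\mu|g-\zeta|$.*

*(ii) If $\mu\le1$ and $\langle w-g,\zeta-\zeta_0\rangle\le0$, then $|w-\zeta|-R\ge\mu|g-\zeta|$.*

*(iii) $|w-g|=|b-g|/\mu$.*

*Proof.* Let $\rho=|g-\zeta_0|$. Then $|w-\zeta_0|=\rho/\mu$ and $R=\rho|\mu-\mu^{-1}|$. Expanding the squares gives

$$|w-\zeta|^2=|g-\zeta|^2+\rho^2(\mu^{-2}-1)-2\langle w-g,\zeta-\zeta_0\rangle .$$

In case (i), it follows that $|w-\zeta|^2+\rho^2(1-\mu^{-2})\le|g-\zeta|^2$. This gives the first claim. The second follows by Cauchy–Schwarz in $\mathbb R^2$:

$$|w-\zeta|+R=1\cdot|w-\zeta|+\sqrt{\mu^2-1}\cdot\rho\sqrt{1-\mu^{-2}}\le\mu|g-\zeta|.$$

In case (ii), we have $|g-\zeta|^2+\rho^2(\mu^{-2}-1)\le|w-\zeta|^2$. In the same way,

$$\mu|g-\zeta|+R=\mu\cdot|g-\zeta|+\sqrt{1-\mu^2}\cdot\rho\sqrt{\mu^{-2}-1}\le|w-\zeta|.$$

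For (iii), both $\mu^2|w-g|^2$ and $|b-g|^2$ equal $(1+\mu^2)\rho^2-2\langle b-\zeta_0,g-\zeta_0\rangle$. ∎

We shall apply Lemma 5 with $b$ an endpoint of $[\check a,\hat a]$. The disc contains the whole interval when $b$ is the endpoint farther from $w$, that is, when

$$b=\hat a\ \text{ and }\operatorname{Re}w\le m,\qquad\text{or}\qquad b=\check a\ \text{ and }\operatorname{Re}w\ge m. \tag{8}$$

**Theorem 1.** *Assume (2) and let $\lambda$ be admissible. Then $\mathcal P$ is SPD and*

$$\sigma(\mathcal P^{-1}\mathcal A)\subset\pm[\mu_-,\mu_+],\qquad \mu_-=\frac1{\Phi(\check a,\gamma)},\quad \mu_+=\Phi(\gamma,\hat a).$$

*For given $\check a,\hat a,c_0,\lambda$, neither endpoint can be improved under (2). If $\lambda\notin(-\infty,0)$, then*

$$[\mu_-,\mu_+]\subset[1/\Psi(\sqrt\kappa),\ \Psi(\sqrt\kappa)].$$

*If $\alpha\ge0$, then $[\mu_-,\mu_+]=[1/\sqrt\kappa,\sqrt\kappa]$.*

*Proof.* Since $\gamma\notin S$, the matrix $\mathcal P$ is SPD. By Lemma 3, it suffices to bound the singular values of $B$ with $q_j=|\gamma-\zeta_j|$.

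We use Lemma 5 with $g=\gamma$. In its notation, the function

$$F(\zeta)=\mu^{-2}|b-\zeta|^2-|\gamma-\zeta|^2$$

vanishes at $\zeta_0$ and satisfies

$$\frac{\mathrm d}{\mathrm ds}F\big(\zeta_0+s(\zeta-\zeta_0)\big)\Big|_{s=0}=-2\langle w-\gamma,\zeta-\zeta_0\rangle. \tag{9}$$

*Upper bound.* Take $b=\hat a$, and let $\zeta_0$ maximize $|\hat a-\zeta|/|\gamma-\zeta|$ on $S$. Then $\mu=\mu_+>1$ and $F\le0$ on $S$. Since $S$ is convex, (9) gives $\langle w-\gamma,\zeta-\zeta_0\rangle\ge0$ for all $\zeta\in S$. So Lemma 5(i) applies throughout $S$.

At $\zeta=0$, its first conclusion reads $|w|\le\gamma\le m$, so (8) holds. Its second conclusion and Lemma 4(i) now give $\sigma_{\max}(B)\le\mu_+$.

*Lower bound.* Take $b=\check a$, and let $\zeta_0$ minimize $|\check a-\zeta|/|\gamma-\zeta|$ on $S$. Then $0<\mu=\mu_-\le\kappa^{-1/2}$ and $F\ge0$ on $S$. By (9), $\langle w-\gamma,\zeta-\zeta_0\rangle\le0$ for all $\zeta\in S$. So Lemma 5(ii) applies throughout $S$.

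It remains to check (8). The choice $\zeta=0$ gives $\langle w-\gamma,\zeta_0\rangle\ge0$. The definition of $w$ gives

$$(\mu^{-2}-1)\zeta_0=(\mu^{-2}\check a-\gamma)-(w-\gamma).$$

Taking the inner product with $w-\gamma$ and using Lemma 5(iii), we obtain

$$(\mu^{-2}\check a-\gamma)\operatorname{Re}(w-\gamma)\ge|w-\gamma|^2=\mu^{-2}(\gamma-\check a)^2.$$

Since $0<\hat a-\gamma\le\mu^{-2}\check a-\gamma<\mu^{-2}\check a$, it follows that

$$\operatorname{Re}w-\gamma\ge\frac{(\gamma-\check a)^2}{\check a}=2(m-\gamma)\ge m-\gamma .$$

Thus (8) holds, and Lemma 4(ii) gives $\sigma_{\min}(B)\ge\mu_-$.

*Sharpness.* For $L=tI$ and $K=bL$, with $t\ge c_0$ and $b\in\{\check a,\hat a\}$, the eigenvalues are $\pm|bt+\lambda|/|\gamma t+\lambda|$. By (6), they come arbitrarily close to both endpoints. The last two assertions follow from Lemma 2. ∎

**Remark 1.** For $\alpha<0$ under (5), the endpoints stated in [8, Theorem 3(ii)] are $\tilde\mu_1=f_-(c_0)$ and $\tilde\mu_0=f_+(c_0)$, where

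$$f_-(t)=\frac{\check at+|\beta|-|\alpha|}{\sqrt2\,(\gamma t+|\beta|+|\alpha|)},\qquad f_+(t)=\frac{\sqrt2\,(\hat at+|\beta|+|\alpha|)}{\gamma t+|\beta|-|\alpha|}.$$

These endpoints need a small correction. Both functions are monotone on $[c_0,\infty)$, but for large $|\beta|$ their relevant extremes lie at $t=\infty$. Indeed, $\tilde\mu_0\to\sqrt2$ as $|\beta|\to\infty$, whereas $K=\hat aL$ produces eigenvalues arbitrarily close to $\sqrt\kappa$ on fine grids. The endpoints should read $\min\{\tilde\mu_1,1/\sqrt{2\kappa}\}$ and $\max\{\tilde\mu_0,\sqrt{2\kappa}\}$.

Theorem 1 strictly improves both corrected endpoints. To see this, note that for $t\ge c_0$,

$$\frac{|\check at+\lambda|}{|\gamma t+\lambda|}>f_-(t),\qquad \frac{|\hat at+\lambda|}{|\gamma t+\lambda|}<f_+(t),$$

and that $\mu_\pm$ are attained at finite $t$ by Lemma 2(ii).

### 2.2 Spectral analysis of the optimal preconditioner

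Let $\lambda$ be admissible. Put $\zeta_0=0$ if $\alpha\ge0$, and $\zeta_0=-\lambda/\max\{c_0,t_{\check a,\hat a}\}$ if $\alpha<0$. By Lemma 2, this point maximizes $|\hat a-\zeta|/|\check a-\zeta|$ on $S$. Define

$$\nu=\Phi(\check a,\hat a),\qquad \omega=\arg\frac{\check a-\zeta_0}{\hat a-\zeta_0},\qquad g_\star=m+\mathbf i\,\frac{\hat a-\check a}{2}\tan\frac\omega2 . \tag{10}$$

Here $\omega\in(-\pi,\pi)$, because $\zeta_0\notin[\check a,\hat a]$. Our preconditioner is $\mathcal P_\star:=\mathcal P_{g_\star}$.

**Theorem 2.** *Assume (2) and let $\lambda$ be admissible. Then $g_\star\notin S$, the matrix $\mathcal P_\star$ is SPD, and*

$$\sigma(\mathcal P_\star^{-1}\mathcal A)\subset\pm[\eta,\nu\eta],\qquad \eta=\frac{2\cos(\omega/2)}{1+\nu}.$$

*In particular, $\operatorname{cond}(\mathcal P_\star^{-1}\mathcal A)\le\nu\le\mu_+/\mu_-$. If $\lambda\notin(-\infty,0)$, then $\nu\le\Psi(\kappa)\le1+(\kappa-1)/d$.*

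*Proof.* Write $X=\hat a-\zeta_0$, $Y=\check a-\zeta_0$ and $Z=g_\star-\zeta_0$. Then $Xe^{\mathbf i\omega}=\nu Y$ and $\nu\ge\kappa>1$.

*Step 1: the position of $\zeta_0$.* The derivative of $\log(|\hat a-\zeta|/|\check a-\zeta|)$ at $\zeta_0$ in a direction $\xi$ is

$$\operatorname{Re}\Big(\frac\xi Y-\frac\xi X\Big)=\frac{\hat a-\check a}{|XY|^2}\langle XY,\xi\rangle.$$

Since $\zeta_0$ is a maximizer on the convex set $S$,

$$\langle XY,\zeta-\zeta_0\rangle\le0\qquad(\zeta\in S). \tag{11}$$

We claim that $\operatorname{Re}(XY)\ge0$ and $\operatorname{Re}Y\ge0$. This is clear if $\zeta_0=0$. Otherwise $\zeta_0=x+\mathbf iy$ with $x>0$, and $x<m$ because $|X|>|Y|$. We have

$$XY=(\hat a-x)(\check a-x)-y^2-2\mathbf iy(m-x).$$

So (11) at $\zeta=0$ gives $x\operatorname{Re}(XY)\ge2y^2(m-x)\ge0$. It follows that $(\hat a-x)(\check a-x)\ge0$, and hence $x\le\check a$. This proves the claim. As a consequence,

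$$\nu\cos\omega=\operatorname{Re}(X/Y)=1+(\hat a-\check a)\operatorname{Re}(1/Y)\ge1 .$$

*Step 2: the position of $g_\star$.* Formula (10) is equivalent to $g_\star=(\hat ae^{\mathbf i\omega}+\check a)/(1+e^{\mathbf i\omega})$. Hence $Z=(1+\nu)Y/(1+e^{\mathbf i\omega})\neq0$, and

$$\frac1Z=\frac{\nu}{1+\nu}\,\frac1X+\frac1{1+\nu}\,\frac1Y. \tag{12}$$

Moreover, by Step 1,

$$\frac{|Y|}{|Z|}=\frac{|1+e^{\mathbf i\omega}|}{1+\nu}=\eta<1,\qquad \frac{|X|}{|Z|}=\nu\eta\ge\frac{\nu(1+\cos\omega)}{1+\nu}\ge1 .$$

*Step 3: the two discs.* Apply the construction of Lemma 5 with $g=g_\star$ and the present $\zeta_0$, first for $b=\hat a$ and then for $b=\check a$. The values of $\mu$ are $\nu\eta$ and $\eta$. The centers are

$$\hat w=\zeta_0+|Z|^2/\overline X,\qquad \check w=\zeta_0+|Z|^2/\overline Y,$$

and we call the radii $\hat R$ and $\check R$. Since $g_\star=\zeta_0+|Z|^2/\overline Z$, identity (12) gives $g_\star=(\nu\hat w+\check w)/(1+\nu)$. Also,

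$$\check w-\hat w=\frac{(\hat a-\check a)|Z|^2}{|XY|^2}\,XY .$$

Therefore $\hat w-g_\star$ is a negative multiple of $XY$, and $\check w-g_\star$ is a positive multiple of $XY$.

Because $\operatorname{Re}g_\star=m$ and $\operatorname{Re}(XY)\ge0$, we get $\operatorname{Re}\hat w\le m\le\operatorname{Re}\check w$. By (8), both discs contain $[\check a,\hat a]$. By (11), Lemma 5(i) applies to $\hat w$ and Lemma 5(ii) applies to $\check w$ for every $\zeta\in S$. They give

$$|\hat w-\zeta|+\hat R\le\nu\eta\,|g_\star-\zeta|,\qquad |\check w-\zeta|-\check R\ge\eta\,|g_\star-\zeta| .$$

Since $\hat R>0$, the first inequality shows that $g_\star\notin S$, so $\mathcal P_\star$ is SPD. Lemmas 3 and 4 give the inclusion.

Finally, $\Phi(\check a,\hat a)\le\Phi(\check a,\gamma)\Phi(\gamma,\hat a)$ by (6). The last assertion follows from Lemma 2(iii) and (7). ∎

The next result shows that the ratio $\nu$ is optimal, even among dense preconditioners with no block structure.

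**Proposition 1.** *Let $L\succeq c_0I$, let $\lambda$ be admissible, and let $\mathcal M\in\mathbb R^{2M\times2M}$ be SPD. Suppose that $\sigma(\mathcal M^{-1}\mathcal A)\subset\pm[b_1,b_2]$, with $b_1>0$, both for $K=\check aL$ and for $K=\hat aL$. Then*

$$\frac{b_2}{b_1}\ge\max_{t\in\sigma(L)}\frac{|\hat at+\lambda|}{|\check at+\lambda|}.$$

*Consequently, no rule that selects an SPD preconditioner from $L,\lambda,\check a,\hat a,c_0$ guarantees an inclusion with endpoint ratio less than $\nu$ for all pairs satisfying (2).*

*Proof.* Let $\mathcal A_1$ and $\mathcal A_2$ be the matrices (3) for $K=\check aL$ and $K=\hat aL$, and put $\mathcal B_i=\mathcal M^{-1/2}\mathcal A_i\mathcal M^{-1/2}$. The matrix $\mathcal A_1^{-1}\mathcal A_2$ is similar to $\mathcal B_1^{-1}\mathcal B_2$, whose norm is at most $b_2/b_1$. It is also the real representation of $(\check aL+\lambda I)^{-1}(\hat aL+\lambda I)$, so its spectral radius is the stated maximum. The supremum of this maximum over $L\succeq c_0I$ is $\nu$. ∎

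For $\alpha\ge0$ we have $\nu=\mu_+/\mu_-=\kappa$. The preconditioner of [8] is therefore already optimal in this sense in the right half-plane.

Lemma 1 and Theorems 1 and 2 give the following convergence result.

**Theorem 3.** *Assume (2) and let $\lambda$ be admissible. For every initial guess, preconditioned MINRES for (3) satisfies $\|\mathbf r_k\|\le2\theta^{\lfloor k/2\rfloor}\|\mathbf r_0\|$, where*

$$\theta=\frac{\mu_+-\mu_-}{\mu_++\mu_-}\quad\text{for }\mathcal P,\qquad \theta=\frac{\nu-1}{\nu+1}\quad\text{for }\mathcal P_\star .$$

*Both factors are less than $1$ and independent of $M$. Both equal $(\kappa-1)/(\kappa+1)$ when $\alpha\ge0$.*

### 2.3 Sharpness for a given coefficient

The extremal examples above have constant coefficients. We now show that the bounds are asymptotically attained for every continuous coefficient.

Let $\Omega=(0,1)^D$, $h=1/(n+1)$ and $M=n^D$. Let $E_i$ be the set of midpoints of the grid edges in direction $i$ that do not lie in $\partial\Omega$. Let $\partial_i$ be the difference quotient across such an edge, with zero boundary values. The standard finite difference matrix is defined by

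$$\mathbf u^{T}K\mathbf v=\sum_{i=1}^D\sum_{\mathbf x\in E_i}a(\mathbf x)\,\partial_i\mathbf u(\mathbf x)\,\partial_i\mathbf v(\mathbf x), \tag{13}$$

and $L$ corresponds to $a\equiv1$. For $j\in\{1,\dots,n\}^D$, the orthonormal eigenvectors and the eigenvalues of $L$ are

$$\phi_j(\mathbf x)=(2h)^{D/2}\prod_{k=1}^D\sin(\pi j_kx_k),\qquad t_j=\sum_{k=1}^Ds(j_k)^2,\qquad s(l)=\frac2h\sin\frac{\pi lh}2 .$$

We have $s(l)\ge2l$ for $1\le l\le n$, and $s(1)^2\ge8$. Thus (2) holds with $c_0=8D$.

In the rest of this subsection we assume the following.

> **(R)** The matrix $K$ is given by (13), where $a$ is continuous on $\overline\Omega$ with minimum $\check a$ and maximum $\hat a$. As $h\to0$, the shift $\lambda=\lambda_h$ has a fixed argument in $(-\pi,\pi)$, with $|\lambda|\to\infty$ and $h^2|\lambda|\to0$.

Under (R), the ray $\Gamma$ and the function $\Psi$ do not depend on $h$. When $\alpha<0$, the numbers $t_{b,c}$ are fixed multiples of $|\lambda|$. So by Lemma 2, for all small $h$,

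$$\mu_+=1/\mu_-=\Psi(\sqrt\kappa),\qquad \nu=\Psi(\kappa),$$

and $g_\star$ and $\eta$ do not depend on $h$.

We need two wave packets that are centered at different points but have sine coefficients of the same moduli.

**Lemma 6.** *Assume (R), and fix $\zeta\in\Gamma\setminus\{0\}$ and $\varepsilon>0$. For all small $h$, there are an index set $\Lambda$ and complex unit vectors $\check{\mathbf v},\hat{\mathbf v}\in\operatorname{span}\{\phi_j:j\in\Lambda\}$ such that*

*(i) $|\zeta_j-\zeta|\le\varepsilon$ for $j\in\Lambda$;*

*(ii) $|\phi_j^T\check{\mathbf v}|=|\phi_j^T\hat{\mathbf v}|$ for all $j$;*

*(iii) $\|(H-\check aI)\check{\mathbf v}\|_2\le\varepsilon$ and $\|(H-\hat aI)\hat{\mathbf v}\|_2\le\varepsilon$.*

*Proof.* Let $J=\lfloor(|\lambda|/(D\pi^2|\zeta|))^{1/2}\rfloor$, so that $J\to\infty$ and $Jh\to0$. Fix a positive integer $n_0$. Let $\Lambda$ consist of the indices

$$j(l)=(J,\dots,J)+l,\qquad l\in\{0,\dots,n_0-1\}^D.$$

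On $\Lambda$ we have $s(j_k)/(\pi J)\to1$. Hence $\zeta_j=-\lambda/t_j\to\zeta$, which gives (i).

On $E_i$,

$$\partial_i\phi_j=s(j_i)(2h)^{D/2}\cos(\pi j_ix_i)\prod_{k\ne i}\sin(\pi j_kx_k).$$

For $j=j(l)$ and $j'=j(l')$, formula (13) therefore gives

$$\phi_j^TH\phi_{j'}=\sum_{i=1}^D\frac{s(j_i)s(j_i')}{\sqrt{t_jt_{j'}}}\;h^D\sum_{\mathbf x\in E_i}a(\mathbf x)\prod_{k=1}^D\Big[\cos\big(\pi(l_k-l_k')x_k\big)\pm\cos\big(\pi(2J+l_k+l_k')x_k\big)\Big],$$

with the plus sign for $k=i$ and the minus sign otherwise.

Each prefactor tends to $1/D$. Since $a$ is uniformly continuous and $Jh\to0$, each Riemann sum differs from the corresponding integral by $o(1)$. After the product is expanded, every integral containing a frequency $2J+l_k+l_k'$ tends to zero by the Riemann–Lebesgue lemma. Thus

$$\phi_j^TH\phi_{j'}\longrightarrow\int_\Omega a(\mathbf x)\prod_{k=1}^D\cos\big(\pi(l_k-l_k')x_k\big)\,\mathrm d\mathbf x=:a_{l-l'} .$$

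These limits are the Fourier coefficients of the continuous extension of $a$ that is even and $2$-periodic in each variable.

For $\mathbf y\in\overline\Omega$, set $\mathbf v_{\mathbf y}=n_0^{-D/2}\sum_le^{-\mathbf i\pi l\cdot\mathbf y}\phi_{j(l)}$. As $h\to0$,

$$\mathbf v_{\mathbf y}^*H\mathbf v_{\mathbf y}\longrightarrow n_0^{-D}\sum_{l,l'}a_{l-l'}e^{\mathbf i\pi(l-l')\cdot\mathbf y}.$$

The right side is a Fejér mean of the extension, so it tends to $a(\mathbf y)$ as $n_0\to\infty$.

Let $\check{\mathbf v}$ and $\hat{\mathbf v}$ be the vectors $\mathbf v_{\mathbf y}$ at a minimum point and a maximum point of $a$. Then (ii) holds. Since $0\preceq H-\check aI\preceq(\hat a-\check a)I$,

$$\|(H-\check aI)\check{\mathbf v}\|_2^2\le(\hat a-\check a)(\check{\mathbf v}^*H\check{\mathbf v}-\check a).$$

The analogous bound holds for $\hat aI-H$ and $\hat{\mathbf v}$. Taking first $n_0$ large and then $h$ small gives (iii). ∎

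**Theorem 4.** *Assume (R), and let $h\to0$.*

*(i) In the Hausdorff distance,*

$$\sigma(\mathcal P^{-1}\mathcal A)\to\pm[1/\Psi(\sqrt\kappa),\Psi(\sqrt\kappa)],\qquad \sigma(\mathcal P_\star^{-1}\mathcal A)\to\pm[\eta,\Psi(\kappa)\eta].$$

*In particular, the condition numbers tend to $\Psi(\sqrt\kappa)^2$ and $\Psi(\kappa)$, respectively.*

*(ii) For either preconditioner and each fixed $k$, with $\theta$ as in Theorem 3,*

$$\max_{\mathbf r_0\ne0}\frac{\|\mathbf r_k\|}{\|\mathbf r_0\|}\to\frac{2\theta^{\lfloor k/2\rfloor}}{1+\theta^{2\lfloor k/2\rfloor}}\ge\theta^{\lfloor k/2\rfloor}.$$

*(iii) Let $\mathcal M_h=\operatorname{diag}(P_h,P_h)$, where $P_h$ is any SPD matrix having the $\phi_j$ as eigenvectors. It may depend on the whole function $a$. Then*

$$\liminf_{h\to0}\operatorname{cond}(\mathcal M_h^{-1}\mathcal A)\ge\Psi(\kappa).$$

*Proof.* (i) Theorems 1 and 2 give the inclusions, so we must show that the intervals are filled.

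Let $g$ be $\gamma$ or $g_\star$. For small $h$, this point is fixed and lies outside $S$. The segments $S$ exhaust the closed ray $\Gamma$, so $\operatorname{dist}(g,\Gamma)>0$. Hence the functions $\xi\mapsto|g-\xi|^{-1/2}$ and $\xi\mapsto(g-\xi)/|g-\xi|$ are bounded and Lipschitz on $\Gamma$. Write

$$B=U+Q^{-1/2}(H-gI)Q^{-1/2},\qquad U=(gI-N)Q^{-1}.$$

The matrices $U$, $Q^{-1/2}$ and $H$ are bounded uniformly in $h$.

Fix $\zeta\in\Gamma\setminus\{0\}$. Let $(b,\mathbf v)$ be $(\check a,\check{\mathbf v})$ or $(\hat a,\hat{\mathbf v})$ from Lemma 6. Up to errors $O(\varepsilon)$, uniformly in $h$, the vector $\mathbf v$ is an eigenvector of each of $H$, $Q^{-1/2}$, $U$ and $U^*$. With $z=(b-\zeta)/|g-\zeta|$, we obtain

$$\|B\mathbf v-z\mathbf v\|_2+\|B^*\mathbf v-\bar z\mathbf v\|_2=O(\varepsilon).$$

Thus $\|(B^*B-|z|^2I)\mathbf v\|_2=O(\varepsilon)$. Since $B^*B$ is Hermitian and $\varepsilon$ is arbitrary, the distance from $|z|$ to the singular values of $B$ tends to zero.

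The quotient $|\hat a-\zeta|/|g-\zeta|$ equals the upper endpoint of the interval at some point of $\Gamma$, and it tends to $1$ at infinity. The same holds for $|\check a-\zeta|/|g-\zeta|$ and the lower endpoint. By continuity, the values $|z|$ are dense in the interval. Lemma 3 and the compactness of the interval now give (i).

(ii) Let $E$ be the limiting pair of intervals and $\Sigma_h\subset E$ the spectrum. On polynomials of degree at most $k$, we have $\max_E|p'|\le C_k\max_E|p|$ with $C_k$ independent of $p$. By (i), it follows that $\max_{\Sigma_h}|p|\ge(1-o(1))\max_E|p|$ uniformly in $p$. Hence $e_k(\Sigma_h)\to e_k(E)$, and Lemma 1 applies.

(iii) Scale $P_h$ so that $\sigma_{\max}(B)=1$. If the claim fails, there is a constant $\sigma_0>1/\Psi(\kappa)$ such that, along a sequence $h\to0$,

$$\sigma_0\|\mathbf v\|_Q\le\|(H-N)\mathbf v\|_{Q^{-1}}\le\|\mathbf v\|_Q\qquad\text{for all }\mathbf v. \tag{14}$$

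Let $\delta_0=\operatorname{dist}(\Gamma,[\check a,\hat a])>0$. From

$$1\ge|\phi_j^TB\phi_j|=|\phi_j^TH\phi_j-\zeta_j|/q_j$$

we get $q_j\ge\delta_0$ for every $j$.

Fix $\zeta\in\Gamma\setminus\{0\}$ and $\varepsilon\in(0,1)$, and apply Lemma 6. For $j\in\Lambda$, inequality (14) with $\mathbf v=\phi_j$ gives

$$\sigma_0\sqrt{q_j}\le\delta_0^{-1/2}(\hat a+|\zeta|+1)=:C .$$

By Lemma 6(ii), the two packets have the same $Q$-norm and the same $Q^{-1}$-norm. Call the latter $\rho$. The last display shows that $\rho\ge\sigma_0/C$. So for either pair $(b,\mathbf v)$,

$$\|(H-N)\mathbf v-(b-\zeta)\mathbf v\|_{Q^{-1}}\le2\varepsilon\delta_0^{-1/2}\le C'\varepsilon\rho,$$

with $C'$ independent of $h$ and $\varepsilon$. Using both sides of (14), we find

$$\sigma_0(|\hat a-\zeta|-C'\varepsilon)\rho\le\sigma_0\|\hat{\mathbf v}\|_Q=\sigma_0\|\check{\mathbf v}\|_Q\le(|\check a-\zeta|+C'\varepsilon)\rho .$$

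Divide by $\rho$ and let $\varepsilon\to0$. This gives $\sigma_0|\hat a-\zeta|\le|\check a-\zeta|$ on $\Gamma\setminus\{0\}$, and by continuity on all of $\Gamma$. Lemma 2(iii) then yields $\sigma_0\Psi(\kappa)\le1$, a contradiction. ∎

By (7), the limiting condition number exceeds $(\sqrt\kappa-1)^2/d^2$ for $\mathcal P$, and it is at most $1+(\kappa-1)/d$ for $\mathcal P_\star$. By part (ii), the limiting worst-case iteration counts for a fixed tolerance and fixed $\kappa$ are also of orders $d^{-2}$ and $d^{-1}$ as $d\to0$.

### 2.4 Convergence for a fixed shift

When $\lambda$ is fixed, only a bounded number of eigenvalues of $\mathcal P^{-1}\mathcal A$ lie outside a given neighborhood of $\pm[1/\sqrt\kappa,\sqrt\kappa]$. Combining this with the usual treatment of outlying eigenvalues [5] gives an estimate that also reaches the excluded half-line.

**Theorem 5.** *Let $K$ be given by (13) with $\check a\le a\le\hat a$, and let $\lambda\in\mathbb C\setminus\{0\}$. Assume the nonresonance conditions that $\gamma L+\lambda I$ is nonsingular and $\operatorname{dist}(-\lambda,\sigma(K))\ge\delta>0$. For $0<\varepsilon<\check a$, put*

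$$\ell=\Big\lfloor\Big(\frac{|\lambda|}{4\varepsilon}\Big)^{D/2}\Big\rfloor,\qquad \theta_\varepsilon=\frac{\hat a-\check a}{\hat a+\check a-2\varepsilon},\qquad C=\sqrt\kappa\,\frac{\hat a-\varepsilon}{\gamma-\varepsilon}\Big(1+\frac{2|\lambda|}\delta\Big).$$

*Then MINRES with the preconditioner $\mathcal P$ satisfies*

$$\|\mathbf r_k\|\le2C^{2\ell}\,\theta_\varepsilon^{\lfloor k/2\rfloor-3\ell}\,\|\mathbf r_0\|\qquad(k\ge0).$$

*Proof.* We first bound all singular values of $B$ from below. With $P=|\gamma L+\lambda I|$,

$$P\preceq\gamma L+|\lambda|I\preceq\sqrt\kappa\,(K+|\lambda|I)\preceq\sigma_0^{-1}|K+\lambda I|,\qquad \sigma_0^{-1}:=\sqrt\kappa\,(1+2|\lambda|/\delta).$$

The last step uses $x+|\lambda|\le|x+\lambda|+2|\lambda|$ for $x\in\sigma(K)$. Since $K+\lambda I$ is normal, its inverse equals $|K+\lambda I|^{-1/2}V|K+\lambda I|^{-1/2}$ with $V$ unitary. Therefore

$$\|B^{-1}\|_2\le\big\|P^{1/2}|K+\lambda I|^{-1/2}\big\|_2^2\le\sigma_0^{-1}.$$

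Next we count outliers. Since $t_j\ge4\sum_kj_k^2$, at most $\ell$ indices have $t_j<|\lambda|/\varepsilon$. Let $B_2$ be the compression of $B$ to the span of the remaining $\phi_j$. The compressions of $K$ and $L$ to this span satisfy (2) with $c_0=|\lambda|/\varepsilon$, and $B_2$ is the matrix of Lemma 3 for this pair.

The corresponding segment $S$ lies in the disc $|\zeta|\le\varepsilon<\check a$. On that disc,

$$\frac{|c-\zeta|}{|b-\zeta|}\le1+\frac{c-b}{b-\varepsilon}=\frac{c-\varepsilon}{b-\varepsilon}\qquad(\check a\le b<c). \tag{15}$$

By Theorem 1, the singular values of $B_2$ lie in

$$[b_1,b_2]:=\Big[\frac{\check a-\varepsilon}{\gamma-\varepsilon},\ \frac{\hat a-\varepsilon}{\gamma-\varepsilon}\Big].$$

Thus $\|B\mathbf v\|_2\ge b_1\|\mathbf v\|_2$ on a subspace of codimension at most $\ell$. So at most $\ell$ singular values of $B$ are below $b_1$. Also, $B$ differs from $B_2$, extended by zero, by a matrix of rank at most $2\ell$. So at most $2\ell$ singular values exceed $b_2$.

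Let $p_0(x)=\prod_i(1-x^2/\sigma_i^2)$, where the product runs over these outliers $\sigma_i$. Its degree is at most $6\ell$. On $\pm[b_1,b_2]$, a factor with $\sigma_i>b_2$ has modulus at most $1$. A factor with $\sigma_i<b_1$ has modulus at most $(b_2/\sigma_0)^2=C^2$.

For $k\ge6\ell$, multiply $p_0$ by the optimal polynomial of degree at most $k-6\ell$ for $\pm[b_1,b_2]$. Since $(b_2-b_1)/(b_2+b_1)=\theta_\varepsilon$, Lemmas 1 and 3 give the estimate. For $k<6\ell$, it follows from $\|\mathbf r_k\|\le\|\mathbf r_0\|$. ∎

As $\varepsilon\to0$, the factor $\theta_\varepsilon$ tends to $(\kappa-1)/(\kappa+1)$, whatever the shift. For an admissible shift, the nonresonance conditions hold on every grid with $\delta=\operatorname{dist}(-\lambda,[\check ac_0,\infty))$. For any other shift, the estimate is mesh-independent on each family of grids for which they hold with a common $\delta$.

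### 2.5 Implementations

The number $g_\star$ is computed from Lemma 2 and (10) in $O(1)$ operations. On a uniform rectangular grid, $L=W\operatorname{diag}(t_j)W^T$, where $W$ is the orthogonal sine transform. Hence

$$|g_\star L+\lambda I|^{-1}=W\operatorname{diag}\Big(\big[(t_j\operatorname{Re}g_\star+\alpha)^2+(t_j\operatorname{Im}g_\star+\beta)^2\big]^{-1/2}\Big)W^T .$$

Passing from $\mathcal P$ to $\mathcal P_\star$ changes only this diagonal. The iteration remains in real arithmetic and costs $O(M\log M)$ operations per step.

## 3 Numerical examples

The figures below are evaluations of the formulas proved above. We report no new solver runs.

**Example 1.** The variable-coefficient test in [8] uses $a(\mathbf x)=(20+x_1^2)(20+x_2^2)$ and six shifts, all with $|\lambda|<619$. Taking the domain to be the unit square, we have $\check a=400$, $\hat a=441$ and $c_0=16$.

The segment $S$ lies in the disc $|\zeta|\le39$, so (15) gives $\mu_+/\mu_-\le402/361$. Theorem 3 then holds with $\theta\le41/763$, and $2\theta^7<3\times10^{-9}$. Therefore 14 iterations reduce $\|\mathbf r_k\|/\|\mathbf r_0\|$ below $10^{-8}$ on every grid.

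This is the count reported for all grids and all six shifts in [8, Table 2(a)]. The factor $(2\kappa-1)/(2\kappa+1)\approx0.376$ of [8, Theorem 4(i)] guarantees this tolerance only after 40 iterations.

**Example 2.** Let $\kappa=4$. The table gives the limiting condition numbers of Theorem 4. By Theorems 1 and 2, they are also upper bounds for every grid and every shift with the given direction. In the last three rows, (5) fails for large $|\lambda|$.

| Shift | Bound of [8] for large $\lvert\lambda\rvert$ | $\mathcal P$: $\Psi(2)^2$ | $\mathcal P_\star$: $\Psi(4)$ |
|---|---|---|---|
| $\alpha\ge0$ | 8 | 4 | 4 |
| $\alpha<0$, $d=0.5$ | none | 7.46 | 6.61 |
| $\alpha<0$, $d=0.1$ | none | 103.96 | 30.13 |
| $\alpha<0$, $d=0.01$ | none | 10004.00 | 300.01 |

## 4 Conclusions

Under the spectral equivalence (2), we have found the exact worst-case eigenvalue bounds for the preconditioner of Lin, Li and Hon, for every shift at which (2) guarantees a nonsingular system. A complex reference coefficient, which adds no cost per iteration, gives the smallest endpoint ratio that an SPD preconditioner can guarantee from the same data. For continuous coefficients on a cube and large, well-resolved shifts off the negative real axis, the spectral bounds and the MINRES factors are attained in the limit.

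The optimality statements concern the classes in Proposition 1 and Theorem 4(iii). They do not cover indefinite or nonsymmetric preconditioners, or preconditioners that combine the sine transform with a spatial scaling by $a(\mathbf x)$. We leave open how much these can gain at comparable cost.
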